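# Value Preservation Without Reachability Reconstruction

Claude

*Autonomous unpublished manuscript*

**Abstract.** A state-conditioned action quantizer offers a planner $K$ actions at each state and is often fixed before the task is known. A recent guarantee bounds its value loss by the horizon $T$ times the error with which it reconstructs the reachable set. We ask whether this reconstruction is necessary, by studying the smallest loss that one quantizer can achieve over all Lipschitz rewards. For deterministic systems of dimension $d$ that are controllable in $D$ steps, the worst-case loss at long horizons is $\Theta(Dd\log^2T/\log K)$. In particular, two codes preserve the long-run value of every reward, even if their successors nearly coincide at every state. Under process noise of size $\sigma$, we determine the minimax loss of the fully actuated torus up to a factor $(\log\log(1/\sigma))^2$, and we find a sharp threshold: the rate $TK^{-1/d}$ given by reachability reconstruction is optimal if and only if $\log(1/\sigma)=O(K^{1/(d+1)})$.

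## I. Introduction

Tree search over continuous actions needs a small set of branches at each state. Sun, Kwon, Riviere and Murphey [1] learn these branches by reconstructing the set of reachable states. They justify this objective by proving that the loss in optimal value is at most a constant times the horizon times the reconstruction error. They also interpret the bound as showing that reachability must be preserved, although they prove no converse.

Two features of their quantizer make the converse interesting. It is trained without a reward, so one quantizer must serve many tasks. It is also conditioned on the state, so the branch chosen now affects which branches are offered later. If the reward were known, a single code containing an optimal policy would suffice. If the codebook could not depend on the state, classical covering arguments would apply. This leaves the following question: *How much value must a state-conditioned quantizer lose when it is chosen before the reward, and does it have to reconstruct the reachable set?*

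The answer depends on how much information the state can store. A planner can use its choice of codes to write a description of a good motion into small perturbations of the state. The quantizer can then replay this motion while the planner describes a better one. Our contributions are as follows.

1. We construct a quantizer with loss $O(\log^2T)$ for a general class of controllable deterministic systems. No convexity or smoothness of the dynamics is needed (Theorem 1).
2. We prove a lower bound that matches it in the horizon, the number of codes, the dimension and the steering time (Theorem 2).
3. We identify when the reachability bound has the right order: for Lipschitz decoders (Proposition 1), and above an explicit noise level (Theorem 3).

## II. Preliminaries and Related Work

Logarithms are to base 2. The torus $\mathbb T^d=\mathbb R^d/\mathbb Z^d$ and all product state spaces carry the maximum metric.

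### A. Reward-Independent Action Quantization

Consider a Markov decision process with metric state space $(\mathcal S,\rho)$, action space $\mathcal A$, discount factor $\gamma$ and horizon $T=1/(1-\gamma)$. A *$K$-code quantizer* is a tuple of Borel maps $\bar a_k:\mathcal S\to\mathcal A$, written $g(s)=\{\bar a_1(s),\dots,\bar a_K(s)\}$.

Let $\mathrm{Lip}$ be the set of transition rewards $r:\mathcal S\times\mathcal S\to[0,1]$ with
$$|r(s,s')-r(x,x')|\le\rho(s,x)+\rho(s',x').$$
Let $V_r^*$ be the optimal value of $\mathbb E\sum_{t\ge 0}\gamma^tr(s_t,s_{t+1})$. Let $V_r^g$ be the optimal value when each action must lie in $g(s_t)$.

**Definition 1 (Value loss).** The loss of $g$ and the minimax loss are
$$\Delta_T(g)=\sup_{r\in\mathrm{Lip}}\|V_r^*-V_r^g\|_\infty,\qquad \Delta_T^*(K)=\inf_{g\text{ with }K\text{ codes}}\Delta_T(g).$$

**Related work.** State-conditioned codebooks are learned in [1]–[3]. Saldi, Linder and Yüksel [4] prove a rate $K^{-1/d}$ for state-independent codebooks, with a matching lower bound. Their hard instance has cost $\|s-a\|$, which one state-conditioned code solves exactly. Cao and Xie [5] prove a lower bound linear in the horizon for behavior cloning from quantized actions. The lower bounds below apply to every Borel state-conditioned quantizer, used with an optimal planner.

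### B. The Reachability Bound

Let $B(g)$ be the supremum over states of the $W_1$ Hausdorff distance between the sets of transition laws available with and without quantization. Rewards in $\mathrm{Lip}$ satisfy the reward assumption of [1] with constant 1. If both optimal values are $L_V$-Lipschitz, then [1, Theorem 1] gives
$$\|V_r^*-V_r^g\|_\infty\le(1+\gamma L_V)\,T\,B(g).\tag{1}$$
When the reachable sets are $d$-dimensional, $B(g)$ is at least of order $K^{-1/d}$. So (1) cannot certify a loss of smaller order than $TK^{-1/d}$.

**Related work.** Inequality (1) extends a deterministic bound of Rivière, Lathrop and Chung [6].

### C. The State as Memory

A quantizer has no memory of its own. It can nevertheless act as an automaton if different memory contents correspond to slightly different physical states.

**Related work.** Signaling through the plant goes back to Witsenhausen [7]. Hiding information in negligible changes of a control appears in Bismut [8] and in Sandell and Athans [9], and we borrow this device. In rate-limited control [10], the cost is known and the link carries information about the state. Here the decoder knows the state and the codes carry information about the reward. We also approximate optimal behavior by periodic motions, a theme of ergodic optimization [11] and discrete weak KAM theory [12].

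## III. Value Preservation in Deterministic Systems

### A. The Minimax Value Loss

For dynamics $s'=f(s,a)$, write $R(s)=f(s,\mathcal A)$ and $R_g(s)=f(s,g(s))$.

**Definition 2 ($(d,D)$-system).** Let $d,D$ be positive integers. A $(d,D)$-system consists of compact metric spaces $\mathcal S,\mathcal A$ and a continuous map $f$ such that:

1. for each integer $n\ge0$, $\mathcal S$ has a partition into at most $2^{dn}$ cells of diameter at most $2^{-n}$;
2. any state can be steered to any other in at most $D$ steps;
3. no set $R(s)$ has an isolated point.

The first condition holds for compact subsets of $[0,1]^d$ or $\mathbb T^d$. The third holds if $\mathcal A$ is connected and every state has at least two successors.

**Theorem 1 (Upper bound).** For every $(d,D)$-system, $K\ge2$ and $\delta>0$, there is a $K$-code quantizer $g$ with $\operatorname{diam}R_g(s)\le\delta$ for all $s$, such that
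$$\Delta_T(g)\le48D\left(\log 4T+\frac{d\log^2 4T}{\log K}\right)\qquad\text{for all }T\ge1.$$

**Theorem 2 (Lower bound).** There are absolute constants $c,C>0$ with the following property. For all $d\ge4$ and $D\ge2$ there is a $(d,D)$-system in which, for every $K\ge2$ and every $K$-code quantizer $g$, some $r\in\mathrm{Lip}$ satisfies
$$\|V_r^*-V_r^g\|_\infty\ge c\,\frac{Dd\log^2T}{\log K}\qquad\text{for all }T\ge(KDd)^C.$$
This reward depends only on the next state.

Both proofs are in the Appendix. In the range of Theorem 2, the two bounds agree up to an absolute constant. At long horizons, one must therefore square the codebook size to halve this rate.

### B. When Reconstruction Is Necessary

**Corollary 1.** For every $\delta>0$, every $(d,D)$-system has a two-code quantizer with $\Delta_T(g)/T\to0$ whose Hausdorff reconstruction error at each state $s$ is at least $(\operatorname{diam}R(s)-\delta)/2$.

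This follows from Theorem 1 and the triangle inequality. Thus (1) has no general converse. It does have one when the decoder is regular.

**Proposition 1.** In a $(d,D)$-system, suppose each map $h_k(s)=f(s,\bar a_k(s))$ is $\Lambda$-Lipschitz, with $\Lambda\ge1$. Then
$$\Delta_T(g)\ge\frac{T\,B(g)}{\Lambda(D+1)}.$$

*Proof.* The reward $r(s,s')=\Lambda^{-1}\min_k\rho(s',h_k(s))$ lies in $\mathrm{Lip}$ and has $V^g_r=0$. By compactness, some feasible transition earns $B(g)/\Lambda$. Starting with this transition, the original system can repeat it at least once every $D+1$ steps. Finally, $1-\gamma^{D+1}\le(D+1)/T$. ∎

### C. The Quantizer

The quantizer of Theorem 1 uses finite libraries $\mathcal L_n$ of trajectories of length $2^n$, which we call *programs*. Each library contains a nearly optimal program for every reward. The quantizer runs in epochs, as in Algorithm 1, and stores all variables of the algorithm in perturbations of the state.

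> **Algorithm 1: Epoch of level $n$ with program $x\in\mathcal L_n$**
>
> 1. The nominal motion is: steer to $x_0$, follow $x$, and repeat.
> 2. For $t=1,\dots,\tau_n$, receive a code $k_t$ and take one step of this motion. If $t$ is odd and $k_t\ne1$, abort and start an epoch of level 0.
> 3. Decode $(k_2,k_4,\dots,k_{\tau_n})$ into $x'\in\mathcal L_{n+1}$, and start an epoch of level $n+1$ with program $x'$.

Naming the next program takes $O(d(n+1)2^n)$ bits, so an epoch needs $O(1+d(n+1)/\log K)$ repetitions of the current one. Each repetition loses $O(D)$. Summing over $n\le\log T$ gives the rate.

## IV. Value Preservation Under Process Noise

Noise limits what the state can store. To measure this effect, consider
$$s_{t+1}=a_t+\sigma\xi_t,\qquad\mathcal S=\mathcal A=\mathbb T^d,\quad d\ge2,\tag{2}$$
with $\xi_t$ independent and uniform on $[-\frac12,\frac12]^d$. Adding a Borel drift $F(s_t)$ changes nothing, since a state-conditioned code can cancel it. Put
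$$b=\log\frac1\sigma,\qquad\Psi=\min\left\{K^{-1/d},\ \ K^{-1/(d+1)}b^{-1/d},\ \ \frac{\log b}{b}\right\}.$$

**Theorem 3 (Minimax loss under noise).** There are $c_0,c,C>0$, depending only on $d$, such that the following hold for (2) whenever $K\ge2$, $0<\sigma\le c_0K^{-1/d}$ and $T\ge K+b^3$.

- (a) $c\,\Psi/\log^2b\le\Delta_T^*(K)/T\le C\,\Psi$.
- (b) $\Delta_T^*(K)/T\ge c\min\{K^{-1/d},\,b^{-1-1/d}\}$.
- (c) If $K\le\sqrt b$, then $\Delta_T^*(K)/T\ge c\,(\log b)/b$.

The three terms of $\Psi$ come from three quantizers. The first covers the reachable set. The second stores a coarse description of the coming motion and uses the codes to supply the detail. The third stores an entire periodic motion.

By (a) and (c), a codebook of fixed size loses $\Theta(\log\log(1/\sigma)/\log(1/\sigma))$ per step. For growing codebooks we obtain a threshold with no logarithmic gap.

**Corollary 2.** Along any sequence of parameters covered by Theorem 3, with $d$ fixed,
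$$\Delta_T^*(K)=\Theta(TK^{-1/d})\quad\Longleftrightarrow\quad\log(1/\sigma)=O\big(K^{1/(d+1)}\big).$$

*Proof.* If $b=O(K^{1/(d+1)})$, then (b) matches the upper bound in (a). Conversely, $\Psi\le K^{-1/d}(K^{1/(d+1)}/b)^{1/d}$. ∎

## V. Discussion

In deterministic controllable systems, value can be preserved without reconstructing reachable sets, and the loss falls from linear in the horizon to $\log^2T$. The lower bounds nevertheless support the objective of [1] in practical regimes. Lipschitz decoders must pay for their reconstruction error. In model (2), no decoder improves the order of the covering rate until the noise is exponentially small in $K^{1/(d+1)}$.

Our quantizers are discontinuous and are built from known dynamics. The results concern the optimal value of the quantized problem and do not show that tree search finds the required code sequences efficiently. Theorem 2 does not cover $d\le3$ or $D=1$. Between the ranges where (b) and (c) are sharp, Theorem 3 leaves a factor of $\log^2b$ undetermined.

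## Appendix

Let $\tau\ge1$ be an independent geometric time with $\mathbb P(\tau>t)=\gamma^t$. Then $\mathbb E\tau=T$ and
$$\sum_{t\ge0}\gamma^tr_t=\mathbb E\sum_{t<\tau}r_t.\tag{3}$$
We also use $\gamma^t\ge1/4$ for $t\le T$ and $T\ge2$.

### A. Proof of the deterministic upper bound

The length of a trajectory is its number of transitions. For $r\in\mathrm{Lip}$, let $\lambda\in[0,1]$ be the supremum of the mean reward over closed trajectories. The *regret* of a trajectory of length $L$ is $L\lambda$ minus its total reward. Regret is additive under concatenation and is at most $L$.

**Lemma 1 (Libraries).** Every trajectory has regret at least $-D$. Moreover, there are sets $\mathcal L_n$ of trajectories of length $2^n$, independent of $r$, such that $\log|\mathcal L_n|\le dn(2^n+1)$ and, for each $r$, some member of $\mathcal L_n$ has regret at most 3.

*Proof.* A trajectory of length $L$ can be closed with at most $D$ more steps. Rewards are nonnegative, so its total reward is at most $(L+D)\lambda$. This proves the first claim.

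Let $L=2^n$, and use the partition of Definition 2 at scale $2^{-n}$. For each sequence of $L+1$ cells followed by some trajectory, put one such trajectory in $\mathcal L_n$.

Given $r$, repeat a closed trajectory of mean reward at least $\lambda-1/L$. Averaging over starting phases gives a segment of length $L$ with regret at most 1. The total reward of its representative in $\mathcal L_n$ differs by at most $2L\cdot2^{-n}=2$. ∎

**Lemma 2 (Embedding a tree).** Let $z_0,\dots,z_L$ be a trajectory, $F\subset\mathcal S$ a finite set and $\eta>0$. Every finite rooted tree of depth at most $L$ has an injective map into $\mathcal S$ such that:

- the root maps to $z_0$, and all other nodes map outside $F$;
- each edge maps to a feasible transition;
- nodes of depth $t$ map within $\eta$ of $z_t$.

*Proof.* Choose $a_t$ with $z_{t+1}=f(z_t,a_t)$. Let $U_L$ be the open $\eta$-ball about $z_L$, and define backwards
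$$U_t=\{s:\rho(s,z_t)<\eta,\ f(s,a_t)\in U_{t+1}\}.$$
Each $U_t$ is open and contains $z_t$. For $s\in U_t$, the set $R(s)\cap U_{t+1}$ is nonempty. It is therefore infinite, since $R(s)$ has no isolated point. Place the nodes in order of depth, choosing an unused point of this set outside $F$ for each child of $s$. ∎

**Proof of Theorem 1.** *Construction.* Set
$$m_n=\left\lceil\frac{3d(n+1)}{\log K}\right\rceil,\qquad\tau_n=2^{n+1}m_n.$$
By Lemma 1, $K^{\tau_n/2}\ge|\mathcal L_{n+1}|$. Fix a surjective decoding map from code words of length $\tau_n/2$ onto $\mathcal L_{n+1}$. Note that $\mathcal L_0$ has one element.

The possible code histories within an epoch of Algorithm 1 form a finite tree. Each internal node has $K$ children. Each leaf, whether aborted or completed, specifies the level and program of the next epoch. The nominal trajectory of an epoch starts at its root state and alternates steering segments of length at most $D$ with copies of its program. It is cut off after $\tau_n$ steps.

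Fix $s_\circ\in\mathcal S$, and start a first-in, first-out queue with a level-0 epoch rooted at $s_\circ$. Process each epoch as follows.

1. Embed its tree along its nominal trajectory by Lemma 2. Take $\eta=\min\{\delta/2,1/(2\tau_n)\}$, and let $F$ be the finite set of points used so far.
2. At the image of each internal node, let $\bar a_k$ be an action leading to the image of its $k$th child.
3. For each leaf, append the specified epoch to the queue, rooted at the image of that leaf.

This produces a countable set $X$. Each point of $X$ is an internal node of exactly one tree, so $g$ is well defined on $X$.

Outside $X$, let all codes take the first step of a shortest trajectory to $s_\circ$. This choice can be made Borel. Indeed, the set $S_j$ of states that can reach $s_\circ$ in at most $j$ steps is compact, so $\{(s,a):f(s,a)\in S_{j-1}\}$ is closed. A closed subset of a product of compact metric spaces has a Borel selector over its projection [13, Prop. 7.33]. Use this selector on $S_j\setminus S_{j-1}$. Since $X$ is countable, $g$ is Borel. By construction, $\operatorname{diam}R_g(s)\le\delta$ everywhere.

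*Regret.* Fix $r$ and an initial state. The planner reaches $X$ within $D$ steps, and can then abort to level 0 within two more. Afterwards it never aborts, and in each epoch it names a next program of regret at most 3.

Consider an initial segment of an epoch of level $n$. Its nominal trajectory contains at most $2m_n$ complete programs, at most $2m_n+1$ complete or partial steering segments, and at most one partial program. The partial program has regret at most $3+D$, because the omitted part has regret at least $-D$. The embedding changes the total reward by at most $2\eta\tau_n\le1$. The regret of the segment is thus at most
$$6m_n+(2m_n+1)D+(3+D)+1\le16Dm_n.$$

Level $n\ge1$ starts after at least $\tau_{n-1}\ge2^n$ steps. The first $t$ steps therefore have regret at most
$$D+2+16D\sum_{n=0}^{\lfloor\log t\rfloor}m_n\ \le\ \Phi(t):=3D+16D\log4t+\frac{48Dd\log^24t}{\log K}.$$
The function $\Phi$ is concave on $[1,\infty)$. By (3) and Jensen's inequality, $V_r^g\ge\lambda T-\Phi(T)$. By (3) and Lemma 1, $V_r^*\le\lambda T+D$. Subtracting proves the theorem. ∎

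### B. Proof of the deterministic lower bound

Let $\alpha=(2^{1/3},4^{1/3})\in\mathbb T^2$. By Perron's theorem [14], there is $\kappa\in(0,1]$ with
$$\rho(q\alpha,0)\ge\kappa q^{-1/2}\qquad\text{for all integers }q\ge1.\tag{4}$$

*The system.* Put $E=\lfloor D/2\rfloor$. The state is $s=(\theta,y,z)\in\mathbb T^2\times[0,1]^{d-3}\times[0,1]$. An action chooses $y'\in[0,1]^{d-3}$, $v\in[0,1]^2$ and $\zeta\in[-1/E,1/E]$. The other coordinates become
$$z'=\min\{1,\max\{0,z+\zeta\}\},\qquad\theta'=\theta+\alpha+(2z'-1)_+\,v.$$
Thus $\theta$ drifts, and it can be pushed only during contact, when $z'>1/2$.

To reach $(\theta^*,y^*,z^*)$, raise $z$ to 1 in $E$ steps, using the last of them to set $\theta=\theta^*-E\alpha$. Then move to $y^*$ and $z^*$ in $E$ steps with $v=0$. Since $y'$ is free, reachable sets have no isolated points. This is therefore a $(d,D)$-system.

*The reward.* Let $\phi_{n,w}$ be the bilinear hat function at vertex $w$ of the grid of spacing $2^{-n}$ on $\mathbb T^2$. Let the coordinates of $G:\mathbb T^2\to[0,1]^{d-3}$ be independent copies of
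$$\frac18\sum_{n\ge1}2^{-3n/2}\sum_wU_{n,w}\phi_{n,w},$$
where the $U_{n,w}$ are independent and uniform on $[0,1]$. The inner sum takes values in $[0,1]$ and is $2^{n+1}$-Lipschitz. Since $\frac14\sum_{n\ge1}2^{-n/2}<1$, the map $G$ is 1-Lipschitz. Define the cost and reward
$$\chi(s)=z+\|y-G(\theta)\|_\infty,\qquad r(s,s')=1-\chi(s')/3.$$
Then $r\in\mathrm{Lip}$, and $V_r^*(s)=T$ whenever $z=0$.

**Lemma 3.** There is an absolute constant $C_1\ge1$ such that, if $L\ge(C_1D)^8$, any fixed $L$ consecutive states of a trajectory satisfy
$$\mathbb P_G\Big(\sum_t\chi(s_t)<E/16\Big)\le L^{-dL/32}.$$

*Proof.* Suppose one of the states has $z>1/2$. Since $z$ changes by at most $1/E$ per step, at least $E/4$ of the states have $z>1/4$, and the event is empty.

Otherwise consecutive values of $\theta$ differ by $\alpha$. By (4), they are pairwise at distance at least $\kappa L^{-1/2}$. Take the least $n$ with $2^n\ge2\sqrt L/\kappa$. Each level-$n$ hat is then nonzero at no more than one $\theta_t$. For each $t$, select a level-$n$ hat whose value at $\theta_t$ is at least $1/4$.

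Fix a coordinate of $G$, and condition on all its coefficients except the $L$ selected ones. Its values at the $\theta_t$ become independent, each with density at most $32\cdot2^{3n/2}=O(L^{3/4})$. On the event in question, the vector of these values lies in a fixed $\ell_1$-ball of radius $E$. This ball has volume $(2E)^L/L!\le(2eE/L)^L$. The probability for one coordinate is therefore at most
$$(C_1EL^{-1/4})^L\le L^{-L/8}.$$
There are $d-3\ge d/4$ independent coordinates. ∎

**Proof of Theorem 2.** Fix $g$ and an initial state with $z=0$. For $j\ge j_0:=\lceil8\log(C_1D)\rceil$, let
$$q_j=\left\lfloor\frac{dj}{256\log K}\right\rfloor.$$
Split the times in $(q_j2^j,\,2q_j2^j]$ into $q_j$ windows of length $2^j$. Since $q_j$ is nondecreasing, all these windows are disjoint.

A window at scale $j$ and the states in it are determined by a code word of length at most $2q_j2^j$. There are at most $2K^{2q_j2^j}\le2^{1+dj2^j/128}$ such words, and their trajectories do not depend on $G$. By Lemma 3, the probability that some quantized trajectory has cost below $E/16$ in some window is at most
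$$\sum_{j\ge j_0}2^{\,1+dj2^j/128-dj2^j/32}<1,$$
where we used $j_0\ge8$. Fix a $G$ for which this does not happen.

Let $T\ge(KDd)^C$ with $C$ large. Every integer $j\in[\frac14\log T,\frac12\log T]$ then satisfies $j\ge j_0$, $q_j\ge dj/(512\log K)$ and $2q_j2^j\le T$. Summing over these $j$, every quantized trajectory loses at least
$$\frac14\cdot\frac13\cdot\frac E{16}\sum_jq_j\ \ge\ c\,\frac{Dd\log^2T}{\log K}.\qquad∎$$

### C. Proof of the upper bound under noise

From now on, constants depend only on $d$. Taking $c_0$ small ensures that $b$ is as large as needed. Write $Q=K^{1/(d+1)}$.

Call a block $x_0,\dots,x_{p-1}\in\mathbb T^d$ *$\epsilon$-spread* if $\rho(x_t,x_{t'})\ge\epsilon|t-t'|$ for all $t,t'$.

**Lemma 4 (Nearly optimal sequences).** For each $r\in\mathrm{Lip}$ there is $\lambda\in[0,1]$ such that every sequence of states earns at most $\lambda t+1$ in $t$ steps. For all $\epsilon>0$ and integers $L\ge2$, some sequence earns at least $(\lambda-2\epsilon)t-1$ in its first $t$ steps for every $t$, and has one of two forms:

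- a concatenation of $\epsilon$-spread blocks of $L$ points;
- the repetition of one $\epsilon$-spread block of fewer than $L$ points.

*Proof.* We start with the standard vanishing-discount argument [12]. The noiseless optimal values satisfy $u_\gamma(s)=\max_{s'}[r(s,s')+\gamma u_\gamma(s')]$, so they are 1-Lipschitz. Along a subsequence $\gamma\to1$, we have $u_\gamma-u_\gamma(0)\to u$ uniformly and $(1-\gamma)u_\gamma(0)\to\lambda$. Hence
$$\chi(s,s'):=\lambda+u(s)-u(s')-r(s,s')$$
has minimum zero over $s'$ for every $s$, and is 2-Lipschitz in $s'$. The reward over $t$ steps equals $\lambda t+u(s_0)-u(s_t)-\sum\chi$. This proves the first claim.

Choose an infinite sequence with $\chi(x_t,x_{t+1})=0$ for all $t$. If all its blocks of $L$ consecutive points are spread, we are done. Otherwise choose $i<j$ with $\rho(x_i,x_j)<\epsilon(j-i)$ and $j-i$ minimal. Then $j-i<L$, and $x_i,\dots,x_{j-1}$ is spread. When this block is repeated, only the last transition of each lap contributes to $\sum\chi$, and $\chi(x_{j-1},x_i)\le2\epsilon(j-i)$. ∎

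Let $1/\epsilon$ be an integer and $\Gamma=\epsilon\mathbb Z^d/\mathbb Z^d$. A *sketch of width $W$* is a sequence $A_0,\dots,A_{p-1}$ of nonempty subsets of $\Gamma$, each of size at most $W$. It *fits* a block of $p$ points if each $x_t$, rounded down to $\Gamma$, lies in $A_t$.

The next lemma shows that a constant number of stored bits per step can narrow down a spread block. It orders points along a short tour, as in [15].

**Lemma 5 (Few sketches suffice).** Let $n,m$ be positive integers, $L=n^d$ and $\epsilon=1/(nm)$. There is a family of at most $2^{9L}$ sketches of width $m^{d+1}$ that contains a fit for every $\epsilon$-spread block of at most $L$ points.

*Proof.* Number the $L$ half-open cells of side $1/n$ so that consecutive cells are adjacent. For a spread block of $p$ points, let $i_t$ be the cell of $x_t$ and $j_t=\lfloor t/m\rfloor$. Then
$$|t-t'|\le\rho(x_t,x_{t'})/\epsilon\le m(|i_t-i_{t'}|+1),$$
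so $|j_t-j_{t'}|\le|i_t-i_{t'}|+1$.

List the pairs $(i_t,j_t)$ in nondecreasing order of $i_t$. The first pair and the successive differences form a vector in $\mathbb Z^{2p}$ of $\ell_1$-norm at most $4L$. The number of possible lists is thus at most
$$\sum_{p=1}^L2^{2p}\binom{4L+2p}{2p}\le2^{9L}.$$
Given a list, let $A_t$ consist of the grid points in those cells $i$ for which $(i,\lfloor t/m\rfloor)$ is listed. There are at most $m$ such cells, each with $m^d$ grid points. ∎

**Lemma 6 (Storing a sketch).** Let $L\ge2$. Let $\mathcal F$ be a family of at least two sketches, of width $W$ and length at most $L$, that contains a fit for every $\epsilon$-spread block of at most $L$ points. Let $J$ be a positive integer with $2JW\le K$. Suppose either that $J^L\ge|\mathcal F|$ or that no spread block has $L$ points. Put $M=3L|\mathcal F|J^L$. If $\sigma<\epsilon/M$, then
$$\Delta_T^*(K)\le6\epsilon T+2b+6.$$

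*Proof.* Interpret a code as a triple: a bit, an index in $\{1,\dots,W\}$, and a letter in $\{1,\dots,J\}$. Define an automaton with outputs in $\Gamma$ and two modes.

In *load mode*, it outputs 0 while reading $\lceil\log|\mathcal F|\rceil$ bits that name a sketch. It then enters play mode at position 0 of that sketch.

In *play mode*, bit 1 outputs 0 and restarts load mode. Bit 0 outputs the indexed point of the current set $A_t$, stores the letter, and advances $t$. At the end of a sketch of length less than $L$, the same sketch restarts. At the end of a sketch of length $L$, the $L$ stored letters name the next sketch. In both cases the letters are then erased.

There are at most $2|\mathcal F|+L|\mathcal F|J^L\le M$ memory states. Label them by residues $j\in\{0,\dots,M-1\}$, and treat unused labels as the start of load mode. To output $x\in\Gamma$ and enter memory state $j$, the quantizer uses the action
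$$x+(j\epsilon/M,0,\dots,0).$$
It reads the memory from a state $s$ by rounding $M/\epsilon$ times the first coordinate of $s$ to the nearest integer modulo $M$. Since $\sigma<\epsilon/M$, noise never changes the stored value.

From any state, the planner can finish a pending load, restart, and load a chosen sketch within $2\lceil\log|\mathcal F|\rceil+1\le2b+3$ steps. Starting one step later, it can track the sequence of Lemma 4 within distance $2\epsilon$, using the letters to name the next sketch when necessary. Tracking costs at most $4\epsilon$ per step. The reward in $t$ steps is therefore at least $(\lambda-6\epsilon)t-2b-5$. Compare this with $\lambda t+1$ and apply (3). ∎

**Proof of the upper bound in Theorem 3(a).** We treat the three terms of $\Psi$ in turn.

*First term.* This is the argument behind (1). The Bellman equation
$$V_r^*(s)=\max_a\mathbb E\big[r(s,a+\sigma\xi)+\gamma V_r^*(a+\sigma\xi)\big]$$
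shows that $V_r^*$ is 1-Lipschitz, so the expectation is 2-Lipschitz in $a$. A grid of $\lfloor K^{1/d}\rfloor^d$ actions has covering radius at most $K^{-1/d}$. It therefore loses at most $2TK^{-1/d}$.

*Second term.* If this term is the minimum, then $b^{1-1/d}/\log b\le Q\le b$, so $K$ is large. Apply Lemmas 5 and 6 with
$$n=\lfloor(b/40)^{1/d}\rfloor,\qquad m=\lfloor(K/2^{10})^{1/(d+1)}\rfloor,\qquad J=2^9.$$
Then $\log(M/\epsilon)\le18L+O(\log b)<b$ and $\epsilon\le C\Psi$.

*Third term.* Take $L=\lfloor b/(2d\log b)\rfloor$ and $\epsilon=1/L$. No spread block has $L$ points, because the torus has diameter $1/2$. Let $\mathcal F$ consist of all nonempty sequences of fewer than $L$ singletons, and take $J=W=1$. Then $|\mathcal F|\le L^{dL}$ and $\log(M/\epsilon)\le b/2+O(\log b)<b$, so Lemma 6 applies.

When the second or third term is the minimum, $\Psi\ge b^{-2}$. Since $T\ge b^3$, the additive term $2b+6$ is then $O(T\Psi)$. ∎

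### D. Proof of the lower bounds under noise

Let $n\ge2$ and $m$ be powers of two with $n^{d-1}\le m\le n^d$. Put $L=n^d$, $\ell=L/2$ and $\epsilon=1/(nm)$.

*A random cycle.* Divide $\mathbb T^d$ into $L$ cells of side $1/n$. Group the cells by their first index modulo $L/m$, which divides $n$. Each group has $m$ cells. Independently for each group $j$, assign the indices $jm,\dots,(j+1)m-1$ to its cells by a uniformly random bijection. Then choose each point $p_i$ independently and uniformly in the concentric cube of side $1/(2n)$ in its cell. Indices are taken modulo $L$, with cyclic distance $|\cdot|_L$.

For $i\ne i'$,
$$\rho(p_i,p_{i'})\ge\max\left\{\frac1{2n},\ \frac\epsilon4|i-i'|_L\right\}.\tag{5}$$
Indeed, suppose their groups are at cyclic distance $k$. Then $|i-i'|_L\le(k+1)m$, while $\rho(p_i,p_{i'})\ge\max\{\frac12,k-\frac12\}/n\ge(k+1)/(4n)$.

Define the cost and reward
$$\chi(s,s')=\min_i\max\{\rho(s,p_i),\rho(s',p_{i+1})\},\qquad r=1-\chi\in\mathrm{Lip}.$$
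Fix $0<\beta\le1/16$. Call $s_0,\dots,s_\ell$ *cheap* if $\sum_{t<\ell}\chi(s_t,s_{t+1})<\beta\epsilon\ell$.

**Lemma 7.** There is a constant $C_2$ such that any fixed sequence is cheap with probability at most $\omega^\ell$, where $\omega=C_2m^{-(d+1)(1-8\beta)}$. If $m=L$, one may take $\omega=C_2m^{-(d+1)}$.

*Proof.* Suppose the sequence is cheap. Let $\chi_t=\chi(s_t,s_{t+1})$, and let $i_t$ attain the minimum defining it. For $t\le\ell-2$, let $\delta_t$ be a residue of $i_{t+1}-i_t-1$ of least absolute value. Passing through $s_{t+1}$ gives
$$\rho(p_{i_t+1},p_{i_{t+1}})\le\chi_t+\chi_{t+1}.$$
By (5), $\sum|\delta_t|\le8\beta\ell$.

Lift $(i_t)$ to an integer walk with steps $1+\delta_t$. Its range has length less than $L$, so distinct values of the walk give distinct indices. There are $\ell+\sum\delta_t$ integers between its endpoints, inclusive, and forward steps skip at most $\sum\max\{\delta_t,0\}$ of them. The number $N$ of distinct indices is therefore at least $(1-8\beta)\ell$.

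If $m=L$, a nonzero $\delta_t$ would force $\chi_t+\chi_{t+1}\ge1/(2n)=\epsilon\ell$, contradicting cheapness. In that case $N=\ell$.

Put $k_t=\lfloor\chi_t/\epsilon\rfloor+1$, so that $\sum k_t\le2\ell$. These $\ell_1$ bounds leave at most $C^\ell$ possibilities for $(i_0,(\delta_t),(k_t))$. Fix one, and select one time $t$ for each of its $N$ distinct indices. At these times we must have $\rho(p_{i_t},s_t)\le k_t\epsilon$.

Since $m!/(m-k)!\ge(m/e)^k$ for $0\le k\le m$, any $N$ of the points have joint density at most $(e(2n)^d/m)^N$. The product of the required balls has volume at most $(2\epsilon)^{dN}2^{d\ell}$, because $\prod_{t<\ell}k_t\le2^\ell$ by the AM–GM inequality. As $n\epsilon=1/m$, the probability is at most $C^\ell m^{-(d+1)N}$. A union bound completes the proof. ∎

**Lemma 8.** If $(K\omega)^\ell\le\sigma^d/2$, $\sigma\le\beta\epsilon/16$ and $T\ge L$, then $\Delta_T^*(K)\ge\beta\epsilon T/32$.

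*Proof.* Fix $g$. Let $q(s)$ be the probability, over $\ell$ noise variables, that at least one of the $K^\ell$ code words produces a cheap sequence from $s$. For fixed $s$ and fixed noise, these sequences do not depend on the points $p_i$. By Lemma 7 and Fubini's theorem, we can fix the points so that
$$\int_{\mathbb T^d}q(s)\,ds\le(K\omega)^\ell\le\sigma^d/2.$$

Under any policy of the quantized problem, $s_t$ has density at most $\sigma^{-d}$ for $t\ge1$, and it is independent of the subsequent noise. The next $\ell$ steps follow some code word, even if that word is chosen adaptively. They are therefore cheap with probability at most $\mathbb E\,q(s_t)\le1/2$, and their expected cost is at least $\beta\epsilon\ell/2$.

The transitions at times $1\le t\le T$ contain at least $T/(2\ell)$ disjoint windows of $\ell$ steps. Hence $V_r^g\le T-\beta\epsilon T/16$ everywhere. The unquantized actions $a_t=p_{t+1}$ give $V_r^*(p_0)\ge T-\sigma T/2$. Subtracting proves the lemma. ∎

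**Proof of the lower bounds in Theorem 3.** For (a) and (b), let $C_3$ be a large constant, and let $n$ be the least power of two with $L\ge C_3\max\{b,Q\}$. Then $\ell\ge db+1$, so the first condition of Lemma 8 follows from $K\omega\le1/2$.

*Part (b).* Take $m=L$ and $\beta=1/16$. Then $K\omega\le C_2C_3^{-(d+1)}\le1/2$, and
$$\epsilon=L^{-1-1/d}\ge c\min\{K^{-1/d},b^{-1-1/d}\}.$$

*Part (a).* If $Q\ge b$, use (b). Otherwise let $m$ be the least power of two with $m\ge\max\{n^{d-1},C_3Q\}$, so that $m\le L$. Take $\beta=1/(16\log m)$. Since $m^{8\beta}=\sqrt2$,
$$K\omega\le C_2(\sqrt2/C_3)^{d+1}\le1/2.$$
Moreover, $1/\epsilon\le C\max\{b,b^{1/d}Q\}$ and $\beta\ge c/\log b$. Thus $\beta\epsilon\ge c\Psi/\log^2b$.

*Part (c).* Let $n$ instead be the least power of two with $L\ge32db/\log b$. Take $m=n^{d-1}$ and $\beta=1/16$. Then
$$\omega=C_2L^{-(d^2-1)/(2d)}\le C_2L^{-3/4}.$$
For $K\le\sqrt b$ and large $b$, this gives $K\omega\le b^{-1/8}$. Hence $(K\omega)^\ell\le2^{-2db}\le\sigma^d/2$. Here $\epsilon=1/L\ge c(\log b)/b$.

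In every case, $\beta\epsilon\ge c\min\{K^{-1/d},b^{-2}\}$ and $L\le C\max\{b,Q\}$. For small $c_0$, the hypotheses $\sigma=2^{-b}\le c_0K^{-1/d}$ and $T\ge K+b^3$ therefore give $\sigma\le\beta\epsilon/16$ and $T\ge L$. Lemma 8 yields all three bounds. ∎
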